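\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hE}{\widehat{\mathbb E}}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\tl}{\widetilde\lambda}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\Var}{Var}
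\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{An Approximation Scheme for Optimal List Decodable Learning\\ with Poincar\'e Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only a $\beta$-fraction of a data set is genuine, a learner may answer with a list of $L$ candidates. We show that, for a broad family of problems, polynomial time suffices to come within any fixed additive $\eps$ of the exact high-dimensional minimax error, with no loss in $\beta$ or in $L$. The parameter is a bounded $d\times k$ matrix, and the covariates follow a possibly unknown law satisfying a Poincar\'e inequality. The model must be compact, and closed under removing irrelevant coordinates and appending independent ones from a prescribed Poincar\'e class. No identifiability proof is needed. The theorem allows adversarial deletions, and it includes robust estimation as the case $L=1$. The model, $\beta$, $L$, $\eps$ and the failure probability are fixed, and the exponent of the running time is not explicit.

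We also give a formula, in dimension $2k$, for the limit of the optimal error as $L$ grows. Without deletions it yields the following.
\begin{itemize}
\item \emph{Linear regression.} For standard Gaussian covariates, coefficients of norm at most $\rho$ and arbitrary residuals of mean square at most $\sigma^2$, the limit is $\min\{\rho,\sigma/\sqrt{\Delta(1/\beta)}\}$. Here $\Delta(n)$ is the distortion of the best $n$-level quantizer of a standard Gaussian, interpolated linearly.
\item \emph{Single-index models.} For standard Gaussian covariates, a unit direction and label density $p(y\mid z)$, the limit is $0$ if $\beta\int\esssup_z p(y\mid z)\,dy>1$. Otherwise it has the trivial value $1$.
\item \emph{Mean estimation.} For Poincar\'e constant $C$ and a large enough bound on the mean, the limit is $(\frac12+o(1))\sqrt C\log(1/\beta)$ as $\beta\to0$.
\end{itemize}
\end{abstract}

\clearpage
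\tableofcontents
\clearpage

\section{Introduction}

Algorithmic robust statistics asks how much of the accuracy that is possible in the presence of outliers can be had in polynomial time. The question is most demanding when the inliers are a minority, say a $\beta$-fraction of the data. No single answer can then be trusted, so the learner returns a short list and is judged by its best entry \cite{BBV08,CSV17}.

Raghavendra and Yau \cite{RY20} proposed a general framework for such problems, based on the sum-of-squares hierarchy. Its main application is linear regression with Gaussian covariates and hypercontractive residuals of mean square $\sigma^2$. There it gives error $O(\sigma/\beta^{3/2})$, with a list whose size does not depend on the dimension $d$. Karmalkar, Klivans and Kothari \cite{KKK19} obtained a comparable algorithm independently.

In this approach each problem needs its own low-degree proof of identifiability, and the algorithm inherits whatever that proof loses. Two questions remain. Is there one efficient method that reaches the best possible error on every problem? And what is that error? We answer both, to any fixed accuracy, for models whose parameter is a fixed number of bounded vectors and whose covariates satisfy a Poincar\'e inequality.

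\paragraph{Our Results.}
We write $\norm\cdot$ for the Euclidean norm of a vector, matrix or tensor. A \emph{frame} is a matrix with orthonormal columns. A law on $\R^d$ is \emph{$C$-Poincar\'e} if $\Var f\le C\,\E|\nabla f|^2$ for all smooth compactly supported $f$. The Hermite tensors $H_m$ are defined by $e^{\ip{v,x}-\norm v^2/2}=\sum_m\ip{H_m(x),v^{\otimes m}}/m!$.

Fix an integer $k\ge1$, reals $C\ge1$ and $\rho>0$, and $t\in\{1,2,\dots,\infty\}$. Let $\cN_d$ be the class of $C$-Poincar\'e laws on $\R^d$ whose moments up to order $t$ are those of $\gamma_d=N(0,I_d)$. For $t=1$ these are the centered $C$-Poincar\'e laws, for $t=2$ the isotropic ones, and for $t=\infty$ only $\gamma_d$.

\begin{definition}[Model]\label{def:model}
A \emph{model} gives, for each $d\ge k$, a nonempty set $\cM_d$ of pairs $(Q,\theta)$. Here $Q$ is the law of an example $(X,y)\in\R^d\times\R$, and $\theta\in\R^{d\times k}$. We require the following.
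\begin{enumerate}
\item[(M1)] \emph{Regularity.} $\norm\theta\le\rho$, the law of $X$ is $C$-Poincar\'e, and $\norm{\E H_m(X)}\le\rho^m$ for all integers $1\le m\le t$. (The conditions on $X$ hold whenever its law is in $\cN_d$.)
\item[(M2)] \emph{Projection.} If $R$ is a $d\times d'$ frame with $d'\ge k$ and $RR^\top\theta=\theta$, then the law of $(R^\top X,y)$, paired with $R^\top\theta$, is in $\cM_{d'}$.
\item[(M3)] \emph{Padding.} If we append to $X$ a vector with law in $\cN_{d'}$, independent of $(X,y)$, and append $d'$ zero rows to $\theta$, the result is in $\cM_{d+d'}$.
\item[(M4)] \emph{Compactness.} Each $\cM_d$ is compact, with the weak topology on $Q$.
\end{enumerate}
\end{definition}

For example, let $X$ have any law in $\cN_d$, let $\norm\theta\le\rho$, and draw $y$ from a fixed kernel that depends weakly continuously on $\theta^\top X$. This covers linear and logistic regression, phase retrieval, mixtures of $k$ regressions and networks with $k$ first-layer units. One may instead assume only $\E(y-\ip{\theta,X})^2\le\sigma^2$, in the spirit of \cite{RY20}. Mean estimation is the case $\theta=\E X$, $y=0$.

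\begin{definition}[Corrupted sample]
Fix $0\le\alpha<\beta\le1$. A \emph{clean sample} of $\lceil\beta N\rceil$ examples is drawn independently from $Q$. An adversary inspects it, deletes at most $\alpha N+N^{2/3}$ examples, and adds arbitrary examples until there are $N$. The learner sees these in arbitrary order.
\end{definition}

List decodable learning is the case $\alpha=0$, and strong contamination is the case $\beta=1$. The term $N^{2/3}$ lets the definition include independent samples from a contaminated population.

We next define the benchmark. For finite measures, write $\mu\le_\alpha\nu$ if $\mu(A)\le\nu(A)+\alpha$ for every Borel set $A$. For a probability measure $P$ on $\R^d\times\R$, the parameters that could explain $P$ are
\[
\Sol(P)=\{\theta:\ (Q,\theta)\in\cM_d\text{ and }\beta Q\le_\alpha P\text{ for some }Q\}.
\]
Let $\rad_L(F)=\inf_{e_1,\dots,e_L}\sup_{\theta\in F}\min_j\norm{\theta-e_j}$, with $\rad_L(\emptyset)=0$, and put
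\[
r_L=\sup_{d\ge k}\ \sup_P\ \rad_L(\Sol(P)).
\]
This is the worst-case error of the best decoder that has unlimited time and is handed $P$ itself. By (M3), the supremum over $d$ is also the limit as $d\to\infty$.

\begin{theorem}\label{thm:main}
Fix a model, $0\le\alpha<\beta\le1$, a list size $L\ge1$, and $\eps,\delta>0$. There are a constant $A$ and a randomized algorithm with the following guarantee for every $d\ge k$ and $(Q,\theta)\in\cM_d$. Given a corrupted sample of size $N\ge(2d)^A$, it runs in time $N^A$ and outputs $L$ matrices. With probability at least $1-\delta$, one of them is within $r_L+\eps$ of $\theta$.

Conversely, for every $r<r_L$ there is $\delta>0$ such that, for all large $d$ and $N$, no estimator with list size $L$ guarantees error $r$ with probability $1-\delta$.
\end{theorem}

The second theorem identifies the best error available to lists of dimension-free size. Take $(Q,\theta)\in\cM_{2k}$, and split $X=(u,z)$ and $\theta=(a,c)$ into two blocks of $k$ rows. Define
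\begin{equation}\label{eq:formula}
r_\infty=\sup\bigl\{\norm c:\ (Q,(a,c))\in\cM_{2k},\ \ \beta Q\le_\alpha P(du,dy)\otimes\lambda(dz)\bigr\},
\end{equation}
where $P$ ranges over probability measures and $\lambda$ over $\cN_k$. In words, the adversary hides the block $c$ by making its covariates $z$ look independent of everything else.

\begin{theorem}\label{thm:limit}
For every model and all $0\le\alpha<\beta\le1$, the errors $r_L$ decrease to $r_\infty$ as $L\to\infty$. Hence, for fixed $\eps,\delta>0$, error $r_\infty+\eps$ is attained with probability $1-\delta$, in polynomial time and with a list of size independent of $d$.
\end{theorem}

We evaluate \eqref{eq:formula} in three cases, all with $\alpha=0$. For an integer $n\ge1$, let $\Delta(n)$ be the minimum of $\E_{z\sim\gamma_1}\dist(z,Y)^2$ over sets $Y\subset\R$ of at most $n$ points. Extend $\Delta$ to real $n\ge1$ by linear interpolation.

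\begin{corollary}[Regression]\label{cor:reg}
Let $\alpha=0$, $X\sim\gamma_d$, and $\theta\in\R^d$ with $\norm\theta\le\rho$.
\begin{enumerate}
\item If the only assumption on the labels is $\E(y-\ip{\theta,X})^2\le\sigma^2$, then $r_\infty=\min\{\rho,\sigma/\sqrt{\Delta(1/\beta)}\}$.
\item If $y-\ip{\theta,X}$ is independent of $X$ and has a fixed law, then $r_\infty=0$.
\end{enumerate}
\end{corollary}

It is classical that $\Delta(4)\approx0.1175$ and $\Delta(n)\sim\frac{\sqrt3\pi}{2}n^{-2}$ \cite{GL00}. So when $\rho$ is large enough, the error in the first part is about $2.92\,\sigma$ at $\beta=1/4$, and about $0.606\,\sigma/\beta$ for small $\beta$.

\begin{corollary}[Multi-index models]\label{cor:mim}
Let $\alpha=0$ and $X\sim\gamma_d$, and let $\theta$ be a $d\times k$ frame. Suppose that, given $X$, the label has a fixed density $p(y\mid\theta^\top X)$ with respect to a $\sigma$-finite measure $dy$. For a subspace $V\subseteq\R^k$, let $g$ be a standard Gaussian in $V^\perp$ and put
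\[
\Gamma(V)=\E_g\int\esssup_{v\in V}p(y\mid g+v)\,dy .
\]
Then $r_\infty^2=\max\{\dim V:\ \Gamma(V)\le1/\beta\}$.
\end{corollary}

For $k=1$ this is an all-or-nothing threshold at $\beta^*=1/\Gamma(\R)$. Above it, a dimension-free list achieves any fixed accuracy. At or below it, no such list improves on the answer $0$. The threshold is $1/2$ for logistic regression and $0$ for phase retrieval with Gaussian noise. For $y=\tanh\ip{\theta,X}+N(0,\sigma^2)$ it is $(1+\sqrt{2/\pi}/\sigma)^{-1}$. The quantity $\log\Gamma(\R)$ is known in information theory as the maximal leakage of the channel \cite{IWK20}.

\begin{corollary}[Mean estimation]\label{cor:mean}
Let $\alpha=0$, and let $X$ be an arbitrary $C$-Poincar\'e vector whose mean $\theta$ has norm at most $\rho$, where $\rho\ge\frac12\sqrt C\log(1/\beta)$. Then $r_\infty=(\frac12+o(1))\sqrt C\log(1/\beta)$ as $\beta\to0$.
\end{corollary}

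These results have limits. The exponent $A$ depends on all the fixed parameters, including $\rho$. It comes from an iterated compactness argument, and we give no usable bound on it. The last step of the algorithm is a finite table that depends on the model; we prove that the table exists but do not compute it. Finally, by the recent proof of the KLS conjecture \cite{BKL26}, the class $\cN_d$ with $t=2$ and a universal $C$ contains every isotropic log-concave law. The algorithm therefore applies to those laws, but its benchmark is the optimum over the whole Poincar\'e class.

\paragraph{Related Work.}

\paragraph{List Decodable Learning.}
Efficient list decoding of means is known under bounded covariance \cite{CSV17,DKK20}, for spherical Gaussians \cite{DKS18}, and for Poincar\'e laws \cite{KSS18}. The work closest to ours is by Chen, Compton, Kane and Li \cite{CCKL25}. They show that the mean of $N(\theta,I)$ can be found to any accuracy with a dimension-free list, and they determine the logarithm of the list size up to a constant factor. Their algorithm filters with Hermite polynomials, extracts a subspace of bounded dimension, searches it, and invokes an information-theoretic bound as a black box. We follow that outline. What is new here is that the covariate law may be unknown, the model is general, and the list size is matched exactly. Their bounds, unlike ours, are explicit.

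\paragraph{Linear Regression.}
After \cite{RY20,KKK19}, the dependence on the accuracy was improved in \cite{BK21}, and further covariate laws were handled in quasi-polynomial time in \cite{BKRTV24}. The statistical query lower bound of \cite{DKPPS21} is evidence that the exponent must grow as $\beta\to0$, even for Gaussian covariates.

\paragraph{Multi-Index Models and Techniques.}
Growing a subspace from moments conditioned on small cells is the method of \cite{DIKR25}, for Gaussian covariates with noisy labels. See \cite{DIKM26,DKM26} for recent work on robust prediction in multi-index models. Reduction to low dimension followed by exhaustive search appears in \cite{DKKLMS18}, and polynomial filtering under heavy contamination in \cite{KSTV25}. Induction on the degree through the Poincar\'e inequality is used in \cite{KSS18,LL22}. Our choice of a good level in a chain is the device behind strong regularity \cite{AFKS00}, and Lemma~\ref{lem:witness} adapts the core-set argument of \cite{BHI02}. The overall plan, which turns any failure of the algorithm into a hard instance, is modeled on the optimality theory for constraint satisfaction \cite{Rag08,RS09}.

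\section{Preliminaries}

\subsection{Overlap Arguments and What They Lose}
The usual analysis finds a well-behaved subset of the data that shares about a $\beta$-fraction of the inliers. It then shows that two such subsets have nearby parameters. This compares solutions two at a time, so it cannot see that a data set may have room for a few nearby solutions but not for very many. That distinction decides the optimal error. We use an overlap argument only inside Fact~\ref{fact:mean}, and only to obtain crude bounds. Its losses affect the running time but not the final error.

\subsection{Toolkit}
A \emph{constant} may depend on the model and on the fixed parameters at hand, but not on $d$, $N$, $Q$ or $\theta$. The symbols $\lesssim$ and $\asymp$ hide constants. We write $\mu(f)=\int f\,d\mu$.

The relation $\mu\le_\alpha\nu$ says that $(\mu-\nu)_+$ has mass at most $\alpha$. It is therefore preserved by taking products with a probability measure. By regularity of measures, it holds as soon as $\mu(f)\le\nu(f)+\alpha$ for all compactly supported Lipschitz $f$ with values in $[0,1]$.

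\begin{fact}[See \cite{BL97}]\label{fact:poincare}
The $C$-Poincar\'e laws are closed under products, orthogonal projections and weak limits. If $X$ is $C$-Poincar\'e, $\norm v=1$ and $0\le s<2/\sqrt C$, then
\[
\E e^{s\ip{v,X-\E X}}\le\frac{2+s\sqrt C}{2-s\sqrt C}.
\]
In particular the Poincar\'e inequality extends to polynomials. The exponential law with mean $b$ is $4b^2$-Poincar\'e.
\end{fact}

It follows that $\cN_k$ is weakly compact. Also, since $\norm{\E X}\le\rho$ by (M1), each moment of $\ip{v,X}$ is bounded by a constant. By (M2), every label law of the model already occurs in $\cM_k$, so by (M4) the label laws are uniformly tight.

\begin{fact}[{\cite[Theorem 3.3]{DKK20}}]\label{fact:mean}
Let $0<\beta_0<1/2$. There is a polynomial-time algorithm that, given $s>0$ and $N$ points in Euclidean space, returns $O(\beta_0^{-2})$ vectors. If a subset of at least $\beta_0N$ points has empirical covariance $\preceq s^2I$, then one of the vectors is within $O(s\log(1/\beta_0)/\sqrt{\beta_0})$ of the mean of that subset.
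\end{fact}

With exact eigenvectors this algorithm is deterministic. We abort any run that exceeds its time or list bound.

\paragraph{Polynomials.}
Let $\cP_m$ be the space of polynomials of degree at most $m$ on $\R^d$. For a polynomial $q$ in any number of variables, put $[q]^2=\sum_{l\ge0}\norm{\nabla^lq(0)}^2$. Every norm $\norm\cdot_*$ on polynomials extends to gradients by $\norm{\nabla q}_*^2=\sum_i\norm{\partial_iq}_*^2$. For instance, $[q]^2=q(0)^2+[\nabla q]^2$. We reserve $|\nabla q|^2$ for the polynomial $\sum_i(\partial_iq)^2$.

\begin{lemma}\label{lem:poly}
Let $\lambda$ be a centered law on $\R^k$ with finite moments. If $\Var_\lambda f\le C\lambda(|\nabla f|^2)$ for all polynomials $f$, then $\lambda$ is $C$-Poincar\'e.
\end{lemma}

\paragraph{Samples.}
For $0<\eta\le1$, an \emph{$\eta$-test} is a $(1/\eta)$-Lipschitz function with values in $[0,1]$. Let $\E_0$ denote the average over the clean sample. Call the clean sample \emph{$(D,\eta)$-typical} if:
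\begin{enumerate}
\item[(T1)] $\E_0(q-\E_Qq)^2\le\Var_Qq+[\nabla q]^2$ for all $q\in\cP_D$;
\item[(T2)] $|\E_0f(R^\top X,y)-\E_Qf(R^\top X,y)|\le\eta/10$ for all frames $R$ with at most $D$ columns and all $\eta$-tests $f$.
\end{enumerate}

\begin{lemma}\label{lem:typical}
For all $D,\eta,\delta$ there is a constant $A$ such that, if $N\ge(2d)^A$, the clean sample is $(D,\eta)$-typical with probability at least $1-\delta$.
\end{lemma}

\begin{lemma}\label{lem:couple}
If $\beta Q\le_\alpha P$ for a probability measure $P$, then some adversary produces a corrupted sample whose law is within total variation distance $O(N^{-1/3})$ of $P^{\otimes N}$.
\end{lemma}

The observed examples are $(X_i,y_i)$ for $i\in[N]$, and $S\subseteq[N]$ indexes the surviving clean ones. We take $N$ large enough that $|S|\ge\beta_0N$, where $\beta_0=(\beta-\alpha)/3$.

\begin{remark}[Model of computation]
We follow the usual convention of working with real arithmetic, and of counting the solution of a semidefinite program or an eigendecomposition as a polynomial-time step. We do not track bit complexity.
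\end{remark}

\subsection{Organization}
Section~\ref{sec:overview} states two main lemmas, gives the algorithm, and deduces both theorems. Sections~\ref{sec:norm} and~\ref{sec:split} prove the first lemma, and Section~\ref{sec:cover} proves the second. Section~\ref{sec:examples} derives the corollaries. Lemmas~\ref{lem:poly}--\ref{lem:couple} are proved in Appendix~\ref{app}.

\section{Technique Overview: Reduction to Constant Dimension}\label{sec:overview}

The algorithm looks for a subspace $W$ of constant dimension such that, after filtering, any $k$ directions orthogonal to $W$ look like independent noise with a law in $\cN_k$. It does not try to find the part of $\theta$ outside $W$, because in the worst case nobody can. An adversary could append many independent copies of that noise, and each copy would be an equally good place for the missing part. This is a legal instance of the model, so it is governed by $r_L$.

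The next definition records what can be known about $\theta$: its component $a$ in a known subspace, and the length $s$ of the rest.

\begin{definition}\label{def:plausible}
Let $P$ be a measure of mass at most $1$ on $\R^n\times\R$. A pair $(a,s)\in\R^{n\times k}\times[0,\infty)$ is \emph{$\eta$-plausible for $P$} if there are $(Q,\theta)\in\cM_{n+2k}$ and $\lambda\in\cN_k$ with the following properties. Split $X=(u,v,z)$ and $\theta$ into blocks of $n$, $k$ and $k$ rows. Then $\theta=(a,b,c)$ with $\norm b\le\eta$ and $\norm c=s$, and
\[
\beta\,\E_Qf(u,y,z)\le(P\otimes\lambda)(f)+\alpha+\eta\qquad\text{for every $\eta$-test }f.
\]
\end{definition}

The distance from a pair $(a,s)$ to a center $e\in\R^{n\times k}$ is defined as $(\norm{a-e}^2+s^2)^{1/2}$. This extends $\rad_L$ to sets of pairs.

\begin{lemma}[Splitting]\label{lem:split}
For all $n\ge0$ and $0<\eta\le1$ there are constants $D,n',N_0$ and a deterministic polynomial-time procedure \textsc{Split} as follows. Given the corrupted sample and a $d\times n$ frame $R$, it returns a subspace $W'\supseteq\range R$ of dimension at most $n'$, and a measure $P$ of mass at most $1$ on $\R^n\times\R$. The measure belongs to a finite set that does not depend on $d$ or $N$.

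If $N\ge N_0$ and the clean sample is $(D,\eta)$-typical, then for every $d\times k$ frame $U$ orthogonal to $W'$ there is $\lambda\in\cN_k$ such that
\[
\beta\,\E_Qf(R^\top X,y,U^\top X)\le(P\otimes\lambda)(f)+\alpha+\eta\qquad\text{for every $\eta$-test }f.
\]
\end{lemma}

The delicate point is that $\lambda$ has the same Poincar\'e constant $C$ as the model, although the covariate law is unknown and most of the data may be adversarial. With a worse constant, the instance described above would not be legal.

\begin{lemma}[Covering]\label{lem:cover}
For every $L$ we have $r_L\ge r_\infty$. Moreover, for all $L$ and $\eps>0$ there is $0<\eta\le\min\{\eps,1\}$ such that, for every $n$ and $P$, the set $F$ of pairs that are $\eta$-plausible for $P$ satisfies
\[
\rad_L(F)\le r_L+\eps\qquad\text{and}\qquad s\le r_\infty+\eps\ \text{ for all }(a,s)\in F.
\]
\end{lemma}

Here it matters that $\eta$ does not depend on $n$. The algorithm has two parameters, $\eta$ and $T$.

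\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Algorithm} \textsc{ListDecode}
\begin{enumerate}
\item Set $W_0=\{0\}$. For $j=0,\dots,T-1$, let $R_j$ be a frame spanning $W_j$, and let $(W_{j+1},P_j)$ be the output of \textsc{Split} on $R_j$.
\item Choose $j\in\{0,\dots,T-1\}$ uniformly at random.
\item Look up centers $e_1,\dots,e_L$ such that every pair that is $\eta$-plausible for $P_j$ is within $r_L+2\eps$ of one of them. Return $R_je_1,\dots,R_je_L$.
\end{enumerate}
\end{minipage}}
\end{center}

Iterating Lemma~\ref{lem:split} bounds $\dim W_T$ by a constant $n_T$. It also gives constants $D$ and $N_0$ that serve for all $T$ calls. We may assume $d\ge n_T+2k$. Otherwise we append independent Gaussian coordinates to every example, as (M3) allows, and drop the extra rows from the output.

Let $\theta_j$ be the projection of the columns of $\theta$ onto $W_{j+1}\cap W_j^\perp$. Let $s_j$ be the norm of their projection onto $W_{j+1}^\perp$. By orthogonality,
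\begin{equation}\label{eq:pigeon}
\sum_{j<T}\norm{\theta_j}^2\le\rho^2 .
\end{equation}

\begin{lemma}\label{lem:truth}
Suppose $N\ge N_0$ and the clean sample is $(D,\eta)$-typical. If $\norm{\theta_j}\le\eta$, then $(R_j^\top\theta,s_j)$ is $\eta$-plausible for $P_j$.
\end{lemma}

\begin{proof}
Choose a $d\times k$ frame $U$ in $W_{j+1}^\perp$ whose range contains the projection of $\theta$ onto $W_{j+1}^\perp$. Choose a $d\times k$ frame $U'$, orthogonal to $R_j$ and $U$, whose range contains the columns of $\theta_j$. Apply (M2) to the frame $(R_j,U',U)$. The resulting parameter has blocks $R_j^\top\theta$, $b$ and $c$, with $\norm b=\norm{\theta_j}$ and $\norm c=s_j$. Lemma~\ref{lem:split} supplies $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\eta$ from Lemma~\ref{lem:cover}, and let $T=\lceil2\rho^2/(\delta\eta^2)\rceil$. The centers in Step 3 exist by that lemma. Only finitely many measures $P_j$ can occur, so one finite table serves all $d$ and $N$. Thus the algorithm runs in polynomial time.

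By Lemma~\ref{lem:typical}, the clean sample is typical with probability at least $1-\delta/2$. By \eqref{eq:pigeon}, for every sample the random index satisfies $\norm{\theta_j}\le\eta$ with probability at least $1-\delta/2$. When both events occur, Lemma~\ref{lem:truth} gives a center $e_l$ with
\[
\norm{\theta-R_je_l}^2=\norm{R_j^\top\theta-e_l}^2+s_j^2+\norm{\theta_j}^2\le(r_L+2\eps)^2+\eta^2\le(r_L+3\eps)^2 .
\]
Replacing $\eps$ by $\eps/3$ proves the first part.

For the converse, let $r<r_L$ and pick $P$ with $\rad_L(\Sol(P))>r$. The set $\Sol(P)$ is totally bounded, so it has a finite subset $F$ with $\rad_L(F)>r$. Gaussian padding reproduces $P$ and $F$ in every higher dimension, with the same radius. Run any estimator on a sample from $P^{\otimes N}$. Each list it outputs misses some member of $F$ by more than $r$, so some fixed member is missed with probability at least $1/|F|$. By Lemma~\ref{lem:couple}, the claim holds with $\delta=1/(2|F|)$.
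\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The sequence $r_L$ is nonincreasing, and $r_L\ge r_\infty$ by Lemma~\ref{lem:cover}. Fix $\eps>0$, take $\eta$ from that lemma with $L=1$, and let $T=\lceil\rho^2/\eta^2\rceil$.

Consider any $P$ and any finite $F\subseteq\Sol(P)$, padded so that $d\ge n_T+2k$. Run Step 1 on a sample from $P^{\otimes N}$, and fix $\theta\in F$. By \eqref{eq:pigeon}, some $j$ has $\norm{\theta_j}\le\eta$. By Lemmas~\ref{lem:typical}, \ref{lem:couple} and~\ref{lem:truth}, the pair $(R_j^\top\theta,s_j)$ is $\eta$-plausible with probability tending to $1$ as $N\to\infty$. In that case $\theta$ is within $s_j\le r_\infty+\eps$ of its projection onto $W_T$.

As $F$ is finite, a single outcome $W_T$ has this property for all $\theta\in F$. The matrices of norm at most $\rho$ with columns in $W_T$ have an $\eps$-net of size $L=\lceil(1+2\rho/\eps)^{kn_T}\rceil$. So $\rad_L(F)\le r_\infty+2\eps$. This $L$ does not depend on $d$, $P$ or $F$, and therefore $r_L\le r_\infty+2\eps$. The algorithmic statement now follows from Theorem~\ref{thm:main}.
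\end{proof}

\section{List Decoding a Sobolev Norm}\label{sec:norm}

For Gaussian covariates, the Hermite basis tells us how large each polynomial should be on the inliers. For an unknown law we must learn a substitute. We do this one degree at a time, and only up to constant factors.

A \emph{reference} is a pair $(\hE,\norm\cdot_*)$, where $\hE$ is a linear functional on $\cP_D$ with $\hE1=1$, and $\norm\cdot_*$ is a Euclidean norm on $\cP_{D-1}$.

\begin{lemma}\label{lem:ref}
For every $D\ge1$ there are a constant $B\ge1$ and a polynomial-time procedure that returns at most $B$ references. If (T1) holds, then one of them is \emph{good}, in the following sense.
\begin{enumerate}
\item[(R1)] For all $q\in\cP_D$, both $(\E_Qq-\hE q)^2$ and $\frac1N\sum_{i\in S}(q(X_i)-\hE q)^2$ are at most $B\norm{\nabla q}_*^2$.
\item[(R2)] If $q(x)=f(U^\top x)$ for a $d\times k$ frame $U$ and a polynomial $f$ of degree at most $D$, then $\norm{\nabla q}_*^2\le B[f]^2$.
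\end{enumerate}
\end{lemma}

\begin{proof}
The target is the Sobolev norm $\norm q_Q^2=[q]^2+\sum_{l\ge0}\E_Q\norm{\nabla^lq(X)}^2$, which obeys the recursion
\begin{equation}\label{eq:rec}
\norm q_Q^2=q(0)^2+\E_Qq^2+\norm{\nabla q}_Q^2 .
\end{equation}
For $m=0,\dots,D$ we build a list of constantly many Euclidean norms on $\cP_m$, one of which satisfies $\norm\cdot_m\asymp\norm\cdot_Q$. For $m=0$ take the absolute value.

Let $m\ge1$, and let $\norm\cdot_{m-1}$ be a norm on the previous list. Then $q\mapsto\norm{\nabla q}_{m-1}$ is a Euclidean norm on $\{q\in\cP_m:q(0)=0\}$. Let $\phi(x)$ be the vector of values at $x$ of an orthonormal basis of this space. Apply Fact~\ref{fact:mean} to $\phi(X_1),\dots,\phi(X_N)$, with $s$ a large enough constant. Each output vector defines a functional $\hE_m$ on $\cP_m$: we read the vector as $\hE_m\phi$ and set $\hE_m1=1$. For each such functional, put on the new list the norm
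\[
\norm q_m^2=q(0)^2+(\hE_mq)^2+\norm{\nabla q}_{m-1}^2 .
\]

Suppose now that $\norm\cdot_{m-1}\asymp\norm\cdot_Q$. For $q\in\cP_m$, the Poincar\'e inequality gives
\begin{equation}\label{eq:var}
\Var_Qq+[\nabla q]^2\le C\norm{\nabla q}_Q^2\lesssim\norm{\nabla q}_{m-1}^2 .
\end{equation}
By (T1) and $|S|\ge\beta_0N$, it follows that
\begin{equation}\label{eq:emp}
\frac1{|S|}\sum_{i\in S}(q(X_i)-\E_Qq)^2\lesssim\norm{\nabla q}_{m-1}^2 .
\end{equation}
So the points $\phi(X_i)$, $i\in S$, have covariance bounded by a constant, and their mean is within a constant of $\E_Q\phi$. By Fact~\ref{fact:mean}, one of the functionals satisfies
\begin{equation}\label{eq:close}
|\hE_mq-\E_Qq|\lesssim\norm{\nabla q}_{m-1}\qquad(q\in\cP_m).
\end{equation}
Since $\E_Qq^2=(\E_Qq)^2+\Var_Qq$, the bounds \eqref{eq:var} and \eqref{eq:close} give
\[
\E_Qq^2+\norm{\nabla q}_{m-1}^2\asymp(\hE_mq)^2+\norm{\nabla q}_{m-1}^2 .
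\]
With \eqref{eq:rec} this shows $\norm\cdot_m\asymp\norm\cdot_Q$, completing the induction.

Return all pairs $(\hE_D,\norm\cdot_{D-1})$ from the last round. For the pair just analyzed, \eqref{eq:emp} and \eqref{eq:close} give (R1). For (R2), note that $\norm{\nabla^lq(x)}=\norm{\nabla^lf(U^\top x)}$ and that $U^\top X$ has bounded moments. Hence $\norm{\nabla q}_{D-1}\lesssim\norm q_Q\lesssim[f]$.
\end{proof}

\section{Certifying the Poincar\'e Inequality}\label{sec:split}

In this section we prove Lemma~\ref{lem:split}. A reference is only accurate up to large constants, whereas we need a law with Poincar\'e constant exactly $C$. The set of moment sequences satisfying the inequality is not convex, because the variance contains a squared mean. We replace that square by a positive semidefinite form of bounded trace. The resulting program is convex. A form of bounded trace is negligible outside boundedly many directions, and we add those directions to $W'$.

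\subsection{From Moments to Measures}

\begin{lemma}\label{lem:moment}
For all $J\ge1$ and $\kappa>0$ there are an even $D$ and $0<\tau\le1$ with the following property. Let $\nu_1,\dots,\nu_J$ be finitely supported measures on $\R^k$ with masses $\pi_j\le1$. Let $\tl$ be a linear functional on polynomials of degree at most $D$ on $\R^k$, with $\tl(1)=1$. Suppose that
\begin{enumerate}
\item[(a)] $\tl(f^2)-\tl(f)^2\le C\,\tl(|\nabla f|^2)+\tau[f]^2$ whenever $\deg f\le D/2$;
\item[(b)] $\norm{\tl(H_m)}\le\tau$ for $1\le m\le\min\{t,D\}$;
\item[(c)] $|\nu_j(f)-\pi_j\tl(f)|\le\tau[f]$ for all $j$, whenever $\deg f\le D$.
\end{enumerate}
Then there is $\lambda\in\cN_k$ such that $|\nu_j(f)-\pi_j\lambda(f)|\le\kappa$ for all $j$ and all $1$-tests $f$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $(\tl^h,\nu_j^h)$ with $D=2h$ and $\tau=1/h$, for $h=1,2,\dots$. Pass to a subsequence on which every mass $\pi_j^h$ converges. An index with $\pi_j^h\to0$ satisfies the conclusion for large $h$, whatever $\lambda$ is. So we may assume that $\pi_1^h$ has a positive limit. By (c), the probability measures $\mu^h=\nu_1^h/\pi_1^h$ satisfy $\mu^h(f)-\tl^h(f)\to0$ for every polynomial $f$.

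We claim that each moment of $\mu^h$ is bounded in $h$. Fix a coordinate $z_i$. Its first moment is bounded by (b). Suppose that its moments up to order $\max\{1,2m-2\}$ are bounded. Then (a) with $f=z_i^m$ bounds $\tl^h(z_i^{2m})$ from above. This bounds $\mu^h(z_i^{2m})$, and with it all lower moments of $z_i$. Induction and H\"older's inequality prove the claim.

Along a further subsequence, $\mu^h$ therefore converges to some $\lambda$, weakly and in all moments. By (a), (b) and Lemma~\ref{lem:poly}, $\lambda\in\cN_k$. It has exponential tails, so it is determined by its moments. For every $j$ whose mass has a positive limit, (c) shows that $\nu_j^h/\pi_j^h$ converges to $\lambda$ in moments, and hence weakly. Weak convergence is uniform over $1$-tests. So the conclusion holds for large $h$, a contradiction.
\end{proof}

\subsection{The Procedure}

Put $\xi=\eta/10$. By tightness there is a cube in $\R^n\times\R$, depending only on the model, $n$ and $\eta$, that contains $(R^\top X,y)$ with $Q$-probability at least $1-\xi$. Enlarge it by $1$ on every side. Partition the larger cube into $J$ cells of diameter at most $\eta\xi$, and fix a point $p_j$ in cell $j$. Let $I_j\subseteq[N]$ index the examples for which $(R^\top X_i,y_i)$ lies in cell $j$. The output measure $P$ gives $p_j$ the mass $|I_j|/N$, rounded down to a multiple of $\xi/J$. There are finitely many such measures.

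Take $D$ and $\tau$ from Lemma~\ref{lem:moment} with $\kappa=\eta\xi/J$. We may increase $D$, keeping it even, so that $D\ge n+k$. Compute the references of Lemma~\ref{lem:ref}. For a reference $(\hE,\norm\cdot_*)$, let $\cH=\R^d\otimes\cP_{D-1}$ be the space of polynomial vector fields, with the Euclidean norm induced by $\norm\cdot_*$. Start from $W'=\range R$, and carry out the following three steps for each reference.

\paragraph{Step 1: filter.}
Maximize $\sum_iw_i$ over $w\in[0,1]^N$, subject to
\begin{equation}\label{eq:filter}
\frac1N\sum_iw_i\,(q(X_i)-\hE q)^2\le\frac B\xi\,\norm{\nabla q}_*^2\qquad(q\in\cP_D).
\end{equation}
By Cauchy--Schwarz and the Riesz representation, there are $g_j\in\cH$ with $\norm{g_j}_*^2\le B/\xi$ and
\begin{equation}\label{eq:riesz}
\frac1N\sum_{i\in I_j}w_i\,(q(X_i)-\hE q)=\ip{g_j,\nabla q}_*\qquad(q\in\cP_D).
\end{equation}

\paragraph{Step 2: certify.}
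Find a linear functional $\pE$ on $\cP_D$ with $\pE1=1$, and a positive semidefinite quadratic form $Z$ on $\cH$ with $\tr Z\le B$, such that
\begin{align}
(\pE q-\hE q)^2&\le Z(\nabla q)&&(q\in\cP_D),\label{eq:c1}\\
\pE\bigl[(q-\hE q)^2\bigr]&\le C\,\pE|\nabla q|^2+Z(\nabla q)&&(q\in\cP_{D/2}),\label{eq:c2}\\
\norm{\pE H_m}&\le\rho^m&&(1\le m\le\min\{t,D\}).\label{eq:c3}
\end{align}
If there is no solution, discard this reference.

\paragraph{Step 3: add directions.}
Let $Z^+=Z+\sum_j\ip{g_j,\cdot}_*^2$, and let $(\psi_l)$ be an orthonormal basis of $(\cP_{D-1},\norm\cdot_*)$. Define a positive semidefinite $d\times d$ matrix $G$ by
\[
v^\top Gv=\sum_lZ^+(v\otimes\psi_l)+\sum_{m=1}^{\min\{t,D\}}\norm{(\pE H_m)(v,\cdot,\dots,\cdot)}^2 .
\]
Add to $W'$ all eigenvectors of $G$ with eigenvalue above $\zeta=\tau^2/(4kB)$.

\medskip
Steps 1 and 2 are semidefinite programs of polynomial size; for \eqref{eq:c1} and \eqref{eq:c3}, use Schur complements. Every reference that is not discarded has $\tr G\le B+JB/\xi+\sum_{m\le D}\rho^{2m}$, and contributes at most $\tr G/\zeta$ directions. So $\dim W'$ is bounded by a constant.

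\subsection{Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Assume that the clean sample is $(D,\eta)$-typical and that $N^{-1/3}\le\xi$. Fix a good reference.

\emph{The filter keeps the inliers.} Let $w$ be the maximizer, and put $w_i'=(1-\xi)w_i+\mathbf 1_{i\in S}(1-w_i)$. These weights lie in $[0,1]$. They satisfy \eqref{eq:filter} by (R1), because $(1-\xi)B/\xi+B=B/\xi$. Thus $\sum w_i'\le\sum w_i$, which rearranges to
\begin{equation}\label{eq:kept}
\sum_{i\in S}(1-w_i)\le\xi\sum_iw_i\le\xi N .
\end{equation}

\emph{Step 2 is feasible.} By (R1) there is $g\in\cH$ with $\norm g_*^2\le B$ and $\E_Qq-\hE q=\ip{g,\nabla q}_*$. Take $\pE=\E_Q$ and $Z=\ip{g,\cdot}_*^2$. Then \eqref{eq:c1} is an equality, \eqref{eq:c2} is the Poincar\'e inequality for $Q$, and \eqref{eq:c3} is part of (M1). From now on $(\pE,Z)$ is whichever solution the procedure found.

\emph{The remaining directions are noise.} Let $U$ be a $d\times k$ frame orthogonal to $W'$, so that $\tr(U^\top GU)\le k\zeta$. Let $q(x)=f(U^\top x)$ with $\deg f\le D$. Then $\nabla q$ lies in the subspace $\range U\otimes\cP_{D-1}$ of $\cH$. The restriction of $Z^+$ to this subspace has trace at most $k\zeta$, and hence operator norm at most $k\zeta$. By (R2),
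\begin{equation}\label{eq:small}
Z^+(\nabla q)\le k\zeta\norm{\nabla q}_*^2\le\tfrac14\tau^2[f]^2 .
\end{equation}
Define $\tl(f)=\pE q$. Let $\nu_j=\frac1N\sum_{i\in I_j}w_i\,\delta_{U^\top X_i}$, and let $\pi_j$ be its mass. We check the hypotheses of Lemma~\ref{lem:moment}.
\begin{enumerate}
\item[(a)] By linearity, $\tl(f^2)-\tl(f)^2=\pE[(q-\hE q)^2]-(\pE q-\hE q)^2$. Apply \eqref{eq:c2} and \eqref{eq:small}.
\item[(b)] Since $H_m(U^\top x)=(U^\top)^{\otimes m}H_m(x)$, we have $\norm{\tl(H_m)}^2\le\tr(U^\top GU)\le\tau^2$.
\item[(c)] By \eqref{eq:riesz}, $\nu_j(f)-\pi_j\tl(f)=\ip{g_j,\nabla q}_*+\pi_j(\hE q-\pE q)$. By \eqref{eq:c1} and \eqref{eq:small}, each term is at most $\tau[f]/2$ in absolute value.
\end{enumerate}
Let $\lambda\in\cN_k$ be the law given by that lemma. An $\eta$-test multiplied by $\eta$ is a $1$-test. So $\nu_j$ and $\pi_j\lambda$ differ by at most $\xi/J$ on $\eta$-tests.

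\emph{Conclusion.} Apply (T2) to the distance from the smaller cube, truncated at $1$. This shows that at most $2\xi N$ clean examples lie outside the cells. Now let $f$ be an $\eta$-test, and write $f_i=f(R^\top X_i,y_i,U^\top X_i)$. Then
\begin{align*}
\beta\,\E_Qf(R^\top X,y,U^\top X)
&\le\frac1N\sum_{i\in S}f_i+\alpha+2\xi&&\text{by (T2) and the deletion bound}\\
&\le\frac1N\sum_j\sum_{i\in I_j}w_if_i+\alpha+5\xi&&\text{by \eqref{eq:kept} and the count above}\\
&\le\sum_j\nu_j(f(p_j,\cdot))+\alpha+6\xi&&\text{as the cells are small}\\
&\le\sum_j\pi_j\lambda(f(p_j,\cdot))+\alpha+7\xi&&\text{by the choice of }\lambda\\
&\le(P\otimes\lambda)(f)+\alpha+8\xi&&\text{as }\pi_j\le P(\{p_j\})+\xi/J.
\end{align*}
Since $8\xi\le\eta$, the lemma follows.
\end{proof}

\section{From Plausible Pairs to Hard Instances}\label{sec:cover}

We now prove Lemma~\ref{lem:cover}, starting with an exact form of plausibility. Let $P$ be a probability measure on $\R^n\times\R$. Call $(a,s)$ \emph{hidden by $P$} if there are $(Q,(a,c))\in\cM_{n+k}$ and $\lambda\in\cN_k$ with $\norm c=s$ and $\beta Q\le_\alpha P\otimes\lambda$.

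\begin{lemma}\label{lem:hide}
If $F$ is a finite set of pairs hidden by the same $P$, then $\rad_L(F)\le r_L$.
\end{lemma}

\begin{proof}
Let the pairs be $(a^i,s^i)$, with witnesses $Q^i,c^i,\lambda^i$. For an integer $K$, put
\[
P^*=P\otimes\bigotimes_i(\lambda^i)^{\otimes K}.
\]
Its new coordinates form blocks indexed by $(i,l)$, with $l\in[K]$. Let $\theta^{i,l}$ equal $a^i$ in the first $n$ rows, $c^i$ in block $(i,l)$, and zero elsewhere. Pad $Q^i$ with the laws of all the other blocks. By (M3), and by (M2) applied to a permutation, this gives a member of the model with parameter $\theta^{i,l}$. The relation $\le_\alpha$ survives the padding, so $\theta^{i,l}\in\Sol(P^*)$.

Let $r>r_L$. Then some $L$ centers cover all the $\theta^{i,l}$ within distance $r$. For each $i$, one center $e$ covers $\theta^{i,l}$ for all $l$ in a set $I$ of size at least $K/L$. Below the first $n$ rows, these matrices are mutually orthogonal and have norm $s^i$. On those rows, their mean squared distance to any point is therefore at least $(s^i)^2(1-1/|I|)$. Writing $\bar e$ for the first $n$ rows of $e$, we obtain
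\[
\norm{a^i-\bar e}^2+(s^i)^2\le r^2+\rho^2L/K .
\]
Thus $\rad_L(F)^2\le r^2+\rho^2L/K$. Let $K\to\infty$ and $r\downarrow r_L$.
\end{proof}

We will pass from plausible pairs to hidden ones by compactness, which requires bounded dimension. The next lemma provides it.

\begin{lemma}\label{lem:witness}
For all $L$ and $r,\eps>0$ there is $m$, independent of $n$, such that every set $F$ of pairs with $\rad_L(F)>r+\eps$ has a subset $F'$ with $|F'|\le m$ and $\rad_L(F')\ge r$.
\end{lemma}

\begin{proof}
For a finite nonempty set $Y$ of pairs, let $\Phi_Y(e)$ be the largest squared distance from a member of $Y$ to $e$. Let $e_Y$ be its minimizer and $\Phi(Y)$ its minimum. Set $e_\emptyset=0$ and $\Phi(\emptyset)=0$. For nonempty $Y$, the function $\Phi_Y(e)-\norm e^2$ is convex, so
\begin{equation}\label{eq:convex}
\Phi_Y(e)\ge\Phi(Y)+\norm{e-e_Y}^2 .
\end{equation}

Build a tree whose nodes are tuples $(Y_1,\dots,Y_L)$, with all sets empty at the root. A node is a leaf if some $\Phi(Y_j)>r^2$. At any other node, choose $p\in F$ at distance more than $r+\eps$ from every $e_{Y_j}$. The $j$th child adds $p$ to $Y_j$.

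Suppose that $Y_j$ is nonempty and the $j$th child is not a leaf. The new center is within $r$ of $p$, so it has moved by at least $\eps$. By \eqref{eq:convex}, $\Phi(Y_j)$ has grown by at least $\eps^2$. Hence the depth of the tree is at most $L(1+r^2/\eps^2)+1$.

Let $F'$ consist of all the chosen pairs; its size is bounded in terms of $L,r,\eps$. Suppose $L$ centers covered $F'$ within distance $r$. Descend the tree, always adding $p$ to the set whose index is that of a center covering $p$. This path never reaches a leaf, which is impossible.
\end{proof}

\begin{lemma}\label{lem:limitpairs}
Fix $m$, and let $\eta_h\to0$. For each $h$, let $F_h$ be an $m$-tuple of pairs that are $\eta_h$-plausible for one measure $P_h$. Express their matrices in an orthonormal basis of the span of their columns. Then a subsequence of $(F_h)$ converges to an $m$-tuple of pairs hidden by one probability measure on $\R^n\times\R$, where $n\le km$.
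\end{lemma}

\begin{proof}
Project $u$ onto that span, both in $P_h$ and in the witnesses. By (M2) the witnesses stay in the model. Tests pull back to tests, so the pairs stay plausible. Pass to a subsequence on which the span has a fixed dimension $n\le km$.

By (M4) and compactness of $\cN_k$, we may assume that the witnesses $(Q_h^i,\theta_h^i,\lambda_h^i)$ converge to $(Q^i,\theta^i,\lambda^i)$ for each $i\le m$. We may also assume that $P_h$ converges vaguely to a measure $P$ of mass at most $1$. The middle block of $\theta^i$ is zero, so (M2) lets us remove it together with the coordinates $v$.

A compactly supported Lipschitz function $f$ with values in $[0,1]$ is an $\eta_h$-test for large $h$. Taking limits in Definition~\ref{def:plausible} gives $\beta Q^i(f)\le(P\otimes\lambda^i)(f)+\alpha$. So $\beta Q^i\le_\alpha P\otimes\lambda^i$. This remains true when we add mass to make $P$ a probability measure.
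\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
A single pair $(a,s)$ has radius $s$. So Lemma~\ref{lem:hide} and \eqref{eq:formula} give $r_\infty\le r_L$.

Suppose the bound on $\rad_L$ fails along a sequence $\eta_h\to0$. By Lemma~\ref{lem:witness} there is a fixed $m$ such that, for each $h$, some $m$-tuple $F_h$ of pairs, all $\eta_h$-plausible for one measure, has $\rad_L(F_h)\ge r_L+\eps/2$. The radius is unchanged by restricting to the span of the columns, and it is continuous in the tuple. Lemma~\ref{lem:limitpairs} thus gives pairs, hidden by one measure, with radius at least $r_L+\eps/2$. This contradicts Lemma~\ref{lem:hide}.

Suppose instead that the bound on $s$ fails along a sequence $\eta_h\to0$. Lemma~\ref{lem:limitpairs} with $m=1$ gives a hidden pair with $s\ge r_\infty+\eps$ and $n\le k$. Pad $u$ and $P$ with $k-n$ Gaussian coordinates. The result contradicts \eqref{eq:formula}. So both bounds hold for all small enough $\eta$.
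\end{proof}

\section{Evaluating the Optimal Error}\label{sec:examples}

Throughout this section $\alpha=0$. In the first two subsections $C=1$ and $t=\infty$, so $\lambda=\gamma_k$ in \eqref{eq:formula}. In each case (M1)--(M3) are immediate.

\subsection{Linear Regression}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
In the first model, $\cM_d$ is tight by the second moment bound and closed by Fatou's lemma. In the second it is a continuous image of a ball. So (M4) holds.

Put $n=1/\beta$. Suppose $\beta Q\le P\otimes\gamma_1$, where $Q$ has parameter $(a,c)$ with $c\ne0$. Let $y'=(y-au)/c$, and let $\nu$ be $n$ times the law of $y'$ under $P$. Under $Q$ the variable $z$ is standard Gaussian, and the law of $(y',z)$ is at most $\nu\otimes\gamma_1$. Hence
\begin{equation}\label{eq:cond}
Q(y'\in\cdot\mid z)\le\nu\qquad\text{for almost every }z.
\end{equation}

In the second model, $y'-z$ is independent of $z$. Letting $z\to\infty$ in \eqref{eq:cond} gives $\nu([x,\infty))\ge1$ for every $x$. This is impossible for a finite measure, so $r_\infty=0$.

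In the first model, $\E(y'-z)^2\le\sigma^2/c^2$. We turn $\nu$ into a random quantizer. Write $\nu$ as the image of Lebesgue measure on $(0,n)$ under a nondecreasing map $\varphi$. For $\omega$ uniform in $(0,1)$, let
\[
Y=\varphi\bigl((\omega+\mathbb Z)\cap(0,n)\bigr).
\]
This set has at most $\lfloor n\rfloor+1$ points with probability $n-\lfloor n\rfloor$, and at most $\lfloor n\rfloor$ points otherwise. So $\E\dist(z,Y)^2\ge\Delta(n)$ when $\omega$ is independent of $z$.

For an interval $I$, the preimage $\varphi^{-1}(I)$ is an interval of length $\nu(I)$. Therefore, by \eqref{eq:cond},
\[
\Pr[Y\cap I\ne\emptyset]=\min\{1,\nu(I)\}\ge Q(y'\in I\mid z).
\]
Taking intervals centered at $z$ shows that, given $z$, the variable $|y'-z|$ stochastically dominates $\dist(z,Y)$. Thus $\sigma^2/c^2\ge\Delta(n)$. Together with $|c|\le\rho$, this is the upper bound.

For the lower bound, take $a=0$ and $c=\min\{\rho,\sigma/\sqrt{\Delta(n)}\}$. Independently of $(u,z)$, let $Y$ be an optimal quantizer with $\lfloor n\rfloor+1$ points with probability $n-\lfloor n\rfloor$, and one with $\lfloor n\rfloor$ points otherwise. Let $y$ be $c$ times the point of $Y$ nearest to $z$. Then $\E(y-cz)^2=c^2\Delta(n)\le\sigma^2$. Given $(u,z)$, the law of $y$ is at most $\nu=\E\sum_{x\in Y}\delta_{cx}$, which has mass $n$. So $P=\gamma_1\otimes\beta\nu$ is admissible in \eqref{eq:formula}.
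\end{proof}

\subsection{Multi-Index Models}

\begin{proof}[Proof of Corollary~\ref{cor:mim}]
Here $\rho=\sqrt k$. The set $\cM_d$ is a single orbit of the orthogonal group, so it is compact.

A parameter $(a,c)$ satisfies $a^\top a+c^\top c=I$. Its law $Q$ has density $p(y\mid a^\top u+c^\top z)$ with respect to $\gamma_k(du)\,dy\,\gamma_k(dz)$. So $\beta Q\le P\otimes\gamma_k$ holds exactly when the absolutely continuous part of $P$ has density at least $\beta\esssup_zp(y\mid a^\top u+c^\top z)$. A probability measure with this property exists if and only if
\[
\E_u\int\esssup_zp(y\mid a^\top u+c^\top z)\,dy\le1/\beta .
\]

Let $V=\range c^\top$. The law of $c^\top z$ is equivalent to Lebesgue measure on $V$. The map $a$ is an isometry on $V^\perp=\ker c$, so the projection of $a^\top u$ onto $V^\perp$ is standard Gaussian. The left side above therefore equals $\Gamma(V)$.

Finally, $\norm c^2\le\dim V$, because $c^\top c\preceq I$. For any given $V$, equality holds when $c$ and $a$ are the orthogonal projections onto $V$ and $V^\perp$.
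\end{proof}

\subsection{Mean Estimation}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Here $k=t=1$ and $y=0$, and (M4) follows from Fact~\ref{fact:poincare}.

Suppose $\beta Q\le P\otimes\lambda$. By symmetry we may assume $c=\E_Qz\ge0$. For $0<\eps<1$, put $s=2(1-\eps)/\sqrt C$. Jensen's inequality and Fact~\ref{fact:poincare} give
\[
e^{sc}\le\E_Qe^{sz}\le\beta^{-1}\lambda(e^{sz})\le\frac2{\eps\beta}.
\]
Taking $\eps=1/\log(1/\beta)$ gives $c\le(\frac12+o(1))\sqrt C\log(1/\beta)$.

Conversely, let $\lambda$ be the exponential law with mean $b=\sqrt C/2$, shifted to be centered. Let $\mu$ be its translate by $c=b\log(1/\beta)$. Both are $C$-Poincar\'e, and $\beta\mu\le\lambda$. Take $z\sim\mu$ and an independent $u\sim\gamma_1$. This shows $r_\infty\ge c$.
\end{proof}

\appendix

\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $M_p$ be the $L^p(\lambda)$ norm of a coordinate $z_i$. Then $M_2\le\sqrt C$. For $m\ge2$, the hypothesis applied to $z_i^m$ gives
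\[
M_{2m}^{2m}\le M_m^{2m}+Cm^2M_{2m}^{2m-2}.
\]
So either $M_{2m}\le m\sqrt{2C}$, or $M_{2m}^{2m}\le2M_m^{2m}$ and hence $M_{2m}\le2M_m$. By induction, $M_{2m}\le m\sqrt{2C}$ whenever $m$ is a power of two. Thus $\lambda(e^{s\norm z})<\infty$ for some $s>0$.

Let $f$ be smooth and compactly supported. It suffices to show that $(f,\nabla f)$ is an $L^2(\lambda)$ limit of pairs $(p,\nabla p)$ with $p$ a polynomial. Let $(g_0,g)\in L^2(\lambda;\R^{1+k})$ be orthogonal to all such pairs. The function
\[
\Psi(v)=\int e^{v\cdot z}\,\bigl(g_0(z)+v\cdot g(z)\bigr)\,\lambda(dz)
\]
is holomorphic on $\{v\in\mathbb C^k:\norm{\operatorname{Re}v}<s/2\}$. Its Taylor term of degree $m$ at $0$ is the pairing of $(g_0,g)$ with $(p,\nabla p)$ for $p=(v\cdot z)^m/m!$, which vanishes. So $\Psi=0$, in particular on $i\R^k$. By Fourier inversion, $(g_0,g)$ is orthogonal to $(f,\nabla f)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:typical}]
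For (T1), write $q-\E_Qq$ as a combination of the centered nonconstant monomials. Its coefficient vector has norm at most $[\nabla q]$. There are at most $(d+1)^D$ such monomials, and their pairwise products have bounded variance. So the difference between their empirical and true second moment matrices has expected squared Frobenius norm $\lesssim(d+1)^{2D}/N$. For $A$ large, Markov's inequality bounds this norm by $1$ with probability at least $1-\delta/2$. This gives (T1).

For (T2), use tightness to choose a cube that contains $(R^\top X,y)$ with probability at least $1-\eta/100$, for every $R$. Divide it into constantly many boxes of diameter at most $\eta^2/100$. An $\eta$-test varies by at most $\eta/100$ on each box. It therefore suffices that the empirical and true probabilities of every box agree to within a small constant, uniformly in $R$. The preimage of a box is an intersection of at most $2D+2$ halfspaces in $\R^{d+1}$. Such sets form a class of VC dimension $\lesssim d$. The Vapnik--Chervonenkis theorem gives the required agreement with probability at least $1-\delta/2$.
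\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:couple}]
The adversary draws $M\sim\mathrm{Bin}(N,\beta)$. It brings the clean sample to size $M$, by deleting the last examples or by adding fresh draws from $Q$. It keeps each of these $M$ examples independently, with probability equal to the density of $\min\{\beta Q,P\}$ with respect to $\beta Q$. It then fills the sample to size $N$ with independent draws from the normalization of $(P-\beta Q)_+$, and shuffles. The result has law $P^{\otimes N}$.

The number of deletions is at most $|M-\lceil\beta N\rceil|$ plus a binomial variable with $N$ trials and success probability at most $\alpha$. By Chebyshev's inequality, it exceeds $\alpha N+N^{2/3}$ with probability $O(N^{-1/3})$. On that event the adversary makes any legal move instead.
\end{proof}

\end{document}
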